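# Total Variation of Kernel Embedding Estimates for Misspecified Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the kernel ridge estimate of a transition distribution in episodic reinforcement learning (RL). This estimate is a signed combination of observed next states, and the total variation of its weights determines how much a Bellman backup magnifies approximation errors. After $N$ steps the total variation can be of order $\sqrt N$. The standard bound on its average along a trajectory is $\sqrt{\gamma_N}$, where the information gain $\gamma_N$ is polynomial in $N$ for Matérn kernels. In this paper, we show that the average is polylogarithmic for every radial kernel and every sequence of state-action pairs in $\mathbb R^d$. The bound is $O(\log^{d+3/2}N)$, with a constant independent of the kernel and the domain, and an exponent linear in $d$ is necessary. For Matérn kernels we improve it to $O(\log N)$ in every dimension. Consequently, optimistic value iteration with one extra bonus term pays only $\tilde O(\zeta N)$ regret for a misspecification error $\zeta$, without any partition of the domain.

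## 1 Introduction

A model-based reinforcement learning (RL) agent plans with an estimate of the transition distribution. In large state spaces, one convenient estimate is the *conditional mean embedding* (CME) obtained by kernel ridge regression (Grünewälder et al., 2012). It replaces the expected value of the next state by a weighted sum of values at previously observed next states.

If the weights were probabilities, an error of size $\zeta$ in those values would change the sum by at most $\zeta$. Chowdhury and Oliveira (2022) reason along these lines to bound the misspecification regret of their CME-RL algorithm by $4\zeta N$ over $N$ steps. Their proof takes the weights of a stationary (radial) kernel to be nonnegative. The weights can in fact be negative, with $\ell_1$ norm of order $\sqrt N$ (Section 3.1). This leads to the question we study:

> *Can the estimate stay far from a probability distribution along a whole trajectory, or is a large total variation necessarily rare?*

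The agent and the environment choose the trajectory together, so the answer cannot rely on the data being independent or evenly spread.

### 1.1 Related work

With $p$ linear features, misspecification is amplified by $\sqrt p$ in the worst case (Du et al., 2020; Lattimore et al., 2020; Zanette et al., 2020). The kernel counterpart is the regret term $\zeta\sqrt{\gamma_N}N$ of Bogunovic and Krause (2021). For a Matérn kernel of smoothness $\nu$ on a cube, $\sqrt{\gamma_N}$ is about $N^{d/(4\nu+2d)}$. The amplification can be avoided by changing the estimator, either to local averages with nonnegative weights (Domingues et al., 2021) or to separate regressions on the cells of a partition (Maran et al., 2024).

The closest work is that of Maran and Szepesvári (2026). For i.i.d. data, they bound the $\ell_\infty$ norm of the population ridge operator polylogarithmically. Their bounds cover one-dimensional and product kernels with monotone spectra in a Fourier-like eigenbasis. They note that this analysis does not extend directly to adaptive sampling. For bandits, they obtain an $\tilde O(\zeta N)$ term by splitting the domain as in Janz et al. (2020). Our bounds concern the global estimator, allow arbitrary data, and need no assumption on eigenfunctions.

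In approximation theory, the $\ell_1$ norm of the weights is called the Lebesgue function. Hangelbroek et al. (2010) bound it for certain Sobolev kernels and quasi-uniform points on compact manifolds. In spatial statistics, the smallness of distant weights is called screening (M. Stein, 2011). Schäfer et al. (2021) prove decay of Cholesky factors for elliptic Green's functions, with homogeneous points ordered from coarse to fine. An RL trajectory has neither property.

### 1.2 Contributions

We introduce a kernel quantity $\Lambda_N$ that controls the sum of total variations along any trajectory, much as $\gamma_N$ controls the sum of predictive variances. For a fixed regularizer, our results are as follows.

- Every radial kernel satisfies $\Lambda_N=O(\log^{d+3/2}N)$, whatever its smoothness, length scale or domain (Theorem 1). Every Matérn kernel satisfies $\Lambda_N=O(\log N)$ (Theorem 2). To our knowledge, no bound better than $\sqrt{\gamma_N}$ was known for arbitrary sequences.
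- The squared exponential kernel can have average total variation of order $\log^{(d-1)/2}N$, and a stationary kernel that is not radial can have a polynomial average (Theorem 3).
- CME-RL with a total variation bonus has misspecification regret at most $4\zeta N\Lambda_N$ (Theorem 4). With a simulator, a greedy design makes the total variation at most $2\Lambda_N$ at all points simultaneously (Theorem 5).

## 2 Preliminaries

**Notations.** We write $\|A\|$, $\|A\|_{\rm HS}$ and $\|A\|_{S_p}$ for the operator, Hilbert–Schmidt and Schatten $p$-norms. The matrix $|A|$ has entries $|A_{ij}|$, and $A_{[n]}$ is the leading $n\times n$ block of $A$. We use $e_n$ for the coordinate vectors and $|x|$ for the Euclidean norm on $\mathbb R^d$.

**Regret minimization in episodic MDPs.** The Markov decision process has state-action space $\mathcal X=\mathcal S\times\mathcal A\subset\mathbb R^d$, horizon $H$, a known reward $R:\mathcal X\to[0,1]$ and an unknown transition kernel $P$. We write $PV(x)=\mathbb E_{s'\sim P(\cdot|x)}V(s')$. We assume that maxima over actions are attained by measurable policies. Episode $t$ starts from an arbitrary state $s_1^t$ and follows a policy $\pi^t$. The regret after $N=TH$ steps is
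$$\mathcal R(N)=\sum_{t\le T}\big[V_1^\star(s_1^t)-V_1^{\pi^t}(s_1^t)\big],$$
where $V_h^\pi$ and $V_h^\star$ are the value of $\pi$ and the optimal value at step $h$. We number the steps consecutively across episodes. Step $n$ has state-action pair $x_n$ and next state $s_n'$.

**Embeddings of the transition distribution.** Let $k_\phi$ and $k_\psi$ be kernels on $\mathcal X$ and $\mathcal S$, with feature maps $\phi,\psi$ into separable reproducing kernel Hilbert spaces $\mathcal H_\phi,\mathcal H_\psi$. We assume $k_\phi(x,x)\le1$ and $k_\psi(s,s)\le B_\psi^2$. The CME is $\vartheta^x=\mathbb E_{s'\sim P(\cdot|x)}\psi(s')$.

Let $K_n$ be the Gram matrix of $x_1,\dots,x_n$, let $k_n(x)=[k_\phi(x_i,x)]_{i\le n}$, and fix $\lambda>0$. The estimate of $\vartheta^x$ is $\sum_{i\le n}\alpha_n(x)_i\,\psi(s_i')$, with weights and predictive variance
$$\alpha_n(x)=(K_n+\lambda I)^{-1}k_n(x),\qquad \sigma_n^2(x)=k_\phi(x,x)-k_n(x)^\top\alpha_n(x).$$
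We call $\|\alpha_n(x)\|_1$ its *total variation*.

With $M_n=\lambda I+\sum_{i\le n}\phi(x_i)\otimes\phi(x_i)$, we have $\alpha_n(x)_i=\langle\phi(x_i),M_n^{-1}\phi(x)\rangle$ and $\sigma_n^2(x)=\lambda\langle\phi(x),M_n^{-1}\phi(x)\rangle$. These identities give the standard bounds
$$\|\alpha_n(x)\|_2\le\lambda^{-1/2}\sigma_n(x),\qquad \Big|g(x)-\sum_{i\le n}\alpha_n(x)_i\,g(x_i)\Big|\le\|g\|_{\mathcal H_\phi}\sigma_n(x).\tag{1}$$
The information gain is $\gamma_N=\sup\frac12\log\det(I+\lambda^{-1}K_N)$, where the supremum is over all sequences in $\mathcal X$.

**Radial kernels.** We call $k_\phi$ *radial* if
$$k_\phi(x,x')=\int_{[0,\infty)}e^{-\tau|x-x'|^2}\mu(d\tau)\tag{2}$$
for a nonnegative measure $\mu$ of mass at most one. Up to normalization, these are exactly the continuous isotropic kernels that are positive semidefinite in every dimension (Schoenberg, 1938). They include the squared exponential, Matérn, rational quadratic and powered exponential kernels.

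## 3 Total variation of embedding estimates

### 3.1 Negative weights and the whitening matrix

Take $k_\phi(x,x')=e^{-(x-x')^2}$ on the line and $\lambda=1$. Observe each of the two points $\pm n^{-1/2}$ exactly $n$ times, and predict at $x=1$. Let $w_\pm$ be the total weights on the two points. The $2\times2$ system for $w_\pm$ gives $w_++w_-\le2$ and
$$w_+-w_-=\frac{2e^{-1-1/n}\sinh(2n^{-1/2})}{1-e^{-4/n}+1/n}\ge\frac{\sqrt n}{10}.\tag{3}$$
Thus $w_-<0$ for large $n$, and errors of size $\zeta$ can move the prediction by $\zeta\sqrt n/10$.

To study all steps together, we collect the weights in one matrix. For a symmetric $N\times N$ matrix $F\succeq I$, let $\eta_n(F)$ be the unique vector in $e_n+\operatorname{span}(e_1,\dots,e_{n-1})$ that is $F$-orthogonal to $e_1,\dots,e_{n-1}$. Set
$$\kappa_n(F)^2=\eta_n^\top F\eta_n,\qquad u_n(F)=\eta_n/\kappa_n.$$
The *whitening matrix* $U(F)$ has rows $u_n(F)$. It is the inverse Cholesky factor of $F$, and $\prod_n\kappa_n^2=\det F$.

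For $F=I+\lambda^{-1}K_N$ we have
$$\eta_n=(-\alpha_{n-1}(x_n),1,0,\dots,0),\qquad \kappa_n^2=1+\lambda^{-1}\sigma_{n-1}^2(x_n).$$
We define
$$\Lambda_N:=\sup_{x_1,\dots,x_N\in\mathcal X}\big\|\,|U(I+\lambda^{-1}K_N)|\,\big\|.$$
Applying $|U|$ to the all-one vector shows that every sequence satisfies
$$\sum_{n\le N}\frac{(1+\|\alpha_{n-1}(x_n)\|_1)^2}{1+\lambda^{-1}\sigma_{n-1}^2(x_n)}\le N\Lambda_N^2.\tag{4}$$
For $\lambda\ge1$, the average total variation is therefore at most $\sqrt2\,\Lambda_N$.

The difficulty lies in the absolute values. We always have $\|U\|\le1$, so a *fixed* vector of errors is not amplified on average. In value iteration, however, the errors change with the value function in every episode, and their signs may follow those of the weights. Lemma 1 gives the general bound $\Lambda_N\le1+\sqrt{2\gamma_N}$, which corresponds to the usual amplification.

### 3.2 Bounds along arbitrary trajectories

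**Theorem 1 (Radial kernels).** *There is a constant $C_d$, depending only on $d$, such that for every radial kernel on $\mathbb R^d$, every $\lambda>0$ and every $N$,*
$$\Lambda_N\le C_d\,\ell^{\,d+3/2},\qquad\text{where }\ \ell:=\log(10+N+N/\lambda).$$

By (4), the total variation has a polylogarithmic second moment along every trajectory when $\lambda$ is fixed. By (3), this fails for every higher moment.

**Proof sketch of Theorem 1.** Fix a ball, and split (2) into short-range and long-range Gaussians relative to its radius. The short-range part has exponentially decaying weights on any set of points. Near the ball, the long-range part has polylogarithmic numerical rank. Removing a low-rank component changes $U$ little in Hilbert–Schmidt norm, regardless of the order of the points. Hence the entries of $U$ that join the ball to the outside of its double have polylogarithmic Hilbert–Schmidt norm. This norm is unaffected by absolute values, and a recursion of depth $O(\log N)$ accounts for all entries. The complete proof is in Appendix A.2.

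For Matérn kernels, the dimension can be removed from the exponent.

**Theorem 2 (Matérn kernels).** *Let $k_\phi$ be a Matérn kernel on $\mathbb R^d$ with smoothness $\nu>0$, any length scale, and $k_\phi(x,x)=1$. For every $\lambda>0$ and every $N$,*
$$\Lambda_N\le C_{\nu,d}\log(2+N/\lambda).$$

**Proof sketch of Theorem 2.** We remove the Gaussian components of the kernel one dyadic scale at a time. After $O(\log(2+N/\lambda))$ scales, what remains is dominated by the regularizer. We show that each removal changes the weights by a matrix whose absolute value has bounded norm. The main step bounds the effect of exponential reweighting on all rows belonging to one cube at once, using triangular truncation in a Schatten class. The complete proof is in Appendix A.3.

### 3.3 Lower bounds

**Theorem 3 (Limits of the bounds).** *Let $\lambda=1$ and $\bar\alpha=\frac1N\sum_{n\le N}\|\alpha_{n-1}(x_n)\|_1$. Each of the following holds for infinitely many $N$.*

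*(a) For $d\ge2$ and $k_\phi(x,x')=e^{-|x-x'|^2}$, some sequence in a cube of side $O(\log^2N)$ has $\bar\alpha\ge c_d\log^{(d-1)/2}N$.*

*(b) Some stationary kernel on $\mathbb R$, depending on $N$ and bounded by one, has a sequence with $\bar\alpha\ge cN^{1/4}$.*

The proof is in Appendix A.4. Together, Theorems 1 and 3(a) show that the worst average over radial kernels is $(\log N)^{\Theta(d)}$. Part (b) is a sequential counterpart of an example of Maran and Szepesvári (2026) for the population operator.

**Remark 1.** The bound $\sqrt{\gamma_N}$ suggests that smoother kernels amplify errors less. On $\mathbb R^d$ with $d\ge4$, Theorems 2 and 3(a) give the opposite order: the squared exponential kernel has a larger worst-case average than any Matérn kernel.

## 4 RL exploration under misspecification

We allow errors both in the representation of the value functions and in the model of the embedding.

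**Assumption 1 (Approximate closure).** For every value estimate $V$ computed by Algorithm 1 below, there is $\tilde V\in\mathcal H_\psi$ with $\|\tilde V\|_{\mathcal H_\psi}\le B_V$ and $\|V-\tilde V\|_\infty\le\zeta_V$.

**Assumption 2 (Approximate embedding operator).** There is an operator $\Theta:\mathcal H_\phi\to\mathcal H_\psi$ with $\|\Theta\|\le B_P$ and $\sup_x\|\vartheta^x-\Theta\phi(x)\|_{\mathcal H_\psi}\le\zeta_P$.

The misspecification error is $\zeta:=\zeta_V+B_V\zeta_P$. Chowdhury and Oliveira (2022) take $\zeta_P=0$ and impose closure on a parametric class containing their iterates. Our bonus has a different form, so we state closure for the iterates directly.

### 4.1 CME-RL with a total variation bonus

Let $n_t=(t-1)H$. For $\delta\in(0,1)$, define
$$\beta_t=\sqrt\lambda B_P+B_\psi\sqrt{4\log\det(I+\lambda^{-1}K_{n_t})+2\log(2/\delta)},$$
$$\Gamma_t(x)=B_V\beta_t\lambda^{-1/2}\sigma_{n_t}(x)+\zeta\big(1+\|\alpha_{n_t}(x)\|_1\big).$$
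An $\ell_1$ bonus of this kind was used for linear bandits by Lattimore et al. (2020). What is new is the bound on its sum.

> **Algorithm 1.** For each episode $t=1,\dots,T$:
> 1. Set $V_{H+1}^t=0$. For $h=H,\dots,1$, set
> $$Q_h^t(x)=R(x)+\sum_{i\le n_t}\alpha_{n_t}(x)_i\,V_{h+1}^t(s_i')+\Gamma_t(x),$$
> and let $V_h^t(s)$ be $\max_aQ_h^t(s,a)$ clipped to $[0,H]$.
> 2. Run the policy $\pi^t$ that is greedy with respect to $Q_1^t,\dots,Q_H^t$.

**Computational complexity.** Once the weights at a point are computed, the new term costs $O(n_t)$ operations. The running time therefore has the same order as that of CME-RL. The kernel $k_\psi$ is never evaluated.

### 4.2 Regret bound

**Theorem 4 (Cumulative regret under misspecification).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathcal R(N)\le4B_V\beta\sqrt{N\gamma_N}+4\zeta N\Lambda_N+3H\gamma_N+H\sqrt{2N\log(2/\delta)},$$
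*where $\beta=\sqrt\lambda B_P+B_\psi\sqrt{8\gamma_N+2\log(2/\delta)}$.*

For fixed $\lambda$, the misspecification term is $O(\zeta N\log N)$ for Matérn kernels and $\tilde O(\zeta N)$ for all radial kernels. This recovers the term stated by Chowdhury and Oliveira (2022), up to logarithms, for the modified algorithm.

**Remark 2.** The first term is the usual one for optimistic kernel methods, and we do not claim that it is optimal. Hu and Simchi-Levi (2026) give minimax rates for well-specified Sobolev models. Since Theorems 1 and 2 hold for every $\lambda$, the first term can be tuned as in Whitehouse et al. (2023) while the second remains $\tilde O(\zeta N)$.

**Remark 3.** Assumption 1 holds for finite $\mathcal S$ with the Kronecker kernel, $B_V=H\sqrt{|\mathcal S|}$ and $\zeta_V=0$. It can also be enforced when $\mathcal S$ is bounded and each $V_h^\star$ is $L$-Lipschitz, by replacing $V_h^t(s)$ with $\inf_y\{V_h^t(y)+L|s-y|\}$. This preserves $V_h^\star\le V_h^t\le\min\{H,\max_aQ_h^t\}$, which is all the proof uses. For any $\zeta_V>0$, the assumption then holds with the indicator kernel of a partition of $\mathcal S$ into $m$ cells of diameter at most $\zeta_V/L$, and $B_V=H\sqrt m$.

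**Proof sketch of Theorem 4.** The bonus $\Gamma_t$ bounds the error of every backup. The estimates are therefore optimistic, and the regret is controlled by the sum of the bonuses. Inequality (4) concerns weights updated at every step, whereas the algorithm updates them once per episode. We show that this costs only a factor of two until the determinant doubles within an episode, which happens in at most $3\gamma_N$ episodes. The complete proof is in Appendix B.

### 4.3 The simulator setting

When the learner chooses the sample points, the average bound yields a uniform one.

**Theorem 5 (Uniformly small total variation).** *Let $\mathcal X$ be compact and $k_\phi$ continuous. Given $\Lambda\ge\Lambda_N$ and $\gamma\ge\gamma_N$ with $0<8\gamma\le N$, a greedy rule that uses no observations selects $n<N$ points such that*
$$1+\|\alpha_n(x)\|_1\le2\Lambda\quad\text{and}\quad\sigma_n^2(x)\le8\lambda\gamma/N\qquad\text{for all }x\in\mathcal X.$$

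Suppose that $f$ is within $\zeta$, in supremum norm, of a function of $\mathcal H_\phi$-norm at most $B$. Observe $f$ at these points with independent $1$-sub-Gaussian noise. By (1), at any given $x$, the ridge estimate has error at most
$$\big(B\sqrt\lambda+\sqrt{2\log(2/\delta)}\big)\sqrt{8\gamma/N}+2\zeta\Lambda$$
with probability at least $1-\delta$. For Matérn kernels, this gives logarithmic amplification on every compact domain in every dimension, without knowledge of $\zeta$.

## 5 Conclusion

We have shown that embedding estimates built from a radial kernel have polylogarithmic total variation on average along every trajectory, although a single estimate can be far from a probability distribution. One extra bonus term thus makes the global kernel estimator robust to misspecification.

The best exponent for radial kernels lies between $(d-1)/2$ and $d+3/2$, and we have not determined it. We also do not know whether the logarithm in Theorem 2 is necessary.

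## Appendix A. Proofs of the total variation bounds

### A.1 Stability of the whitening matrix

**Lemma 1.** *If $I\preceq G\preceq F$, then $\kappa_n(G)\le\kappa_n(F)$ for all $n$, and*
$$\|U(F)-U(G)\|_{\rm HS}^2\le\log\det F-\log\det G.$$

*Proof.* The number $\kappa_n(F)^2$ is the minimum of $v^\top Fv$ over $v\in e_n+\operatorname{span}(e_1,\dots,e_{n-1})$. This gives the first claim.

In the inner product defined by $G$, both $u_n(F)$ and $u_n(G)$ have norm at most one. Their inner product is $\kappa_n(G)/\kappa_n(F)$, because $\eta_n(F)-\eta_n(G)$ is $G$-orthogonal to $\eta_n(G)$. Since $G\succeq I$,
$$\|u_n(F)-u_n(G)\|_2^2\le2-2\frac{\kappa_n(G)}{\kappa_n(F)}\le\log\frac{\kappa_n(F)^2}{\kappa_n(G)^2}.$$
Summing over $n$ completes the proof. ∎

Taking $G=I$ gives
$$\big\||U(F)|\big\|\le1+\sqrt{\log\det F}.\tag{5}$$

### A.2 Proof of Theorem 1

In this subsection, $F=I+\lambda^{-1}K_N$, and $C$ depends only on $d$. Note that $e^\ell\ge\max\{10,N,1+N/\lambda\}$. The first lemma uses the exponential conjugation of Combes and Thomas (1973).

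**Lemma 2 (Short-range kernels).** *If $\mu$ in (2) is supported on $[1,\infty)$, then for all $i,j\le n\le N$,*
$$\big|(F_{[n]}^{-1})_{ij}\big|\le2e^{-|x_i-x_j|/\sqrt\ell}.$$

*Proof.* Let $\theta\in\mathbb R^d$ with $|\theta|=\ell^{-1/2}$, and let $W=\operatorname{diag}(e^{\theta\cdot x_i})_{i\le n}$. For a standard Gaussian vector $Z$, completing the square gives
$$e^{\theta\cdot x-\tau|x|^2}=\mathbb E\big[m_\tau\,e^{\mathrm i\sqrt{2\tau}Z\cdot x}\big],\qquad m_\tau=\exp\Big(\frac{|\theta|^2}{4\tau}-\frac{\mathrm i\,Z\cdot\theta}{\sqrt{2\tau}}\Big).$$
For $\tau\ge1$ we have $|m_\tau|\le e^{1/4}$. Moreover, $\operatorname{Re}m_\tau\ge0$ unless $|Z\cdot\theta|>2$, an event of probability at most $2e^{-2\ell}$. Hence every real unit vector $v$ satisfies
$$v^\top WK_nW^{-1}v=\int\mathbb E\Big[\Big|\sum_iv_ie^{\mathrm i\sqrt{2\tau}Z\cdot x_i}\Big|^2\operatorname{Re}m_\tau\Big]\mu(d\tau)\ge-2e^{1/4}Ne^{-2\ell}\ge-\frac\lambda2.$$
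Thus $v^\top WF_{[n]}W^{-1}v\ge1/2$, and so $\|WF_{[n]}^{-1}W^{-1}\|\le2$. Choosing $\theta$ in the direction of $x_i-x_j$ proves the claim. ∎

The next lemma is related in spirit to the low-rank structure of distant blocks of inverse elliptic operators (Bebendorf and Hackbusch, 2003). It applies to triangular factors in any order.

**Lemma 3 (Screening).** *Let $k_\phi$ be radial, $c\in\mathbb R^d$ and $r>0$. Put $\mathcal I=\{i:|x_i-c|\le r\}$ and $\mathcal O=\{j:|x_j-c|>2r\}$. Then*
$$\sum_{i\in\mathcal I,\,j\in\mathcal O}\big(U(F)_{ij}^2+U(F)_{ji}^2\big)\le C\ell^{2d+1}.$$

*Proof.* The class (2) is invariant under translation and dilation, so we may take $c=0$ and $r=3\ell^{3/2}$. Write $K_N=K^{\rm short}+K^{\rm long}$, corresponding to $\tau\ge1$ and $\tau<1$.

*The long-range part.* Its spectral measure $\varpi$ is a mixture, of mass at most one, of the laws $\mathcal N(0,2\tau I)$ with $\tau<1$. Choose $\omega=C\sqrt\ell\ge\sqrt\ell$ such that $\varpi(|\xi|>\omega)\le e^{-5\ell}$. The matrix $K^{\rm long}$ is the Gram matrix of the functions $\xi\mapsto e^{\mathrm i\xi\cdot x_n}$ in $L^2(\varpi;\mathbb C)$, regarded as a real Hilbert space.

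Let $q=\lceil2e^2r\omega\rceil\le C\ell^2$. Consider the real span of the functions $(\mathrm i\xi)^{\mathbf b}\mathbf 1_{|\xi|\le\omega}$, over multi-indices $\mathbf b$ of order less than $q$. Projecting onto this span and onto its orthogonal complement gives
$$K^{\rm long}=K^{\rm low}+K^{\rm res},\qquad K^{\rm low},K^{\rm res}\succeq0,\qquad\operatorname{rank}K^{\rm low}\le q^d.$$
If $|x|\le2r$ and $|\xi|\le\omega$, the Taylor polynomial of degree $q-1$ approximates $e^{\mathrm i\xi\cdot x}$ within $(2r\omega)^q/q!\le e^{-q}\le e^{-3\ell}$. Therefore $K^{\rm res}_{nn}\le2e^{-5\ell}$ for all $n\notin\mathcal O$.

Set $G_0=I+\lambda^{-1}K^{\rm short}$, $E=\lambda^{-1}K^{\rm res}$ and $G=G_0+E$. The matrix $F-G\succeq0$ has rank at most $q^d$ and norm at most $N/\lambda$. By Lemma 1,
$$\|U(F)-U(G)\|_{\rm HS}^2\le q^d\log(1+N/\lambda)\le C\ell^{2d+1}.$$
It remains to bound the corresponding sum for $U(G)$.

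*The remaining entries.* Fix $i\in\mathcal I$ and $j\in\mathcal O$, and restrict all matrices to the first $n=\max\{i,j\}$ indices. Let $y=G_0^{-1}e_i$, so that $\|y\|_2\le1$. By Lemma 2, the coordinates of $y$ in $\mathcal O$ are at most $2e^{-3\ell}$ in absolute value. We also have $\|E\|\le e^\ell$, and the diagonal entries of $E$ outside $\mathcal O$ sum to at most $2e^{-4\ell}$. Splitting $y$ into its parts on and off $\mathcal O$ gives
$$\|E^{1/2}y\|_2\le2e^{-2\ell}+\sqrt2\,e^{-2\ell}.$$
Now $G^{-1}e_i=y-G^{-1}Ey$. In addition, $\|G^{-1}E^{1/2}\|\le1$, because $G^{-1}EG^{-1}\preceq G^{-1}\preceq I$. It follows that $|(G^{-1})_{ij}|\le4e^{-2\ell}$.

Row $n$ of $U(G)$ equals $\kappa_n(G)\,G^{-1}e_n$, and $\kappa_n(G)^2\le G_{nn}\le e^\ell$. By the symmetry of $G^{-1}$, the pair $(i,j)$ contributes at most $16e^{-3\ell}$. There are at most $e^{2\ell}$ pairs, so the sum for $U(G)$ is at most $2$. ∎

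The last lemma is geometric. Its random cut follows the semi-separated pair decompositions of Abam and Har-Peled (2012).

**Lemma 4.** *Let $x_1,\dots,x_N\in\mathbb R^d$ be distinct. Let $A$ be a symmetric matrix with nonnegative entries and zero diagonal. Suppose that every block $A[\mathcal I,\mathcal O]$, with $\mathcal I,\mathcal O$ as in Lemma 3, has Hilbert–Schmidt norm at most $S$. Then $\|A\|\le CS\log(2N)$.*

*Proof.* It suffices to bound $v^\top Av$ for $v\ge0$. Write $v_{\mathcal J}$ for the restriction of $v$ to an index set $\mathcal J$. We first claim that, for all $a>0$ and all $\mathcal J$,
$$\sum_{i,j\in\mathcal J:\ a<|x_i-x_j|\le2a}A_{ij}v_iv_j\le CS\|v_{\mathcal J}\|_2^2.\tag{6}$$
Tile $\mathbb R^d$ by cubes of diameter $a/2$. If $x_i$ lies in a given cube, its partners $x_j$ are at distance more than $a/2$ and at most $3a$ from the centre. The hypothesis with $r=a/4$ bounds the contribution of this cube by $S\|v_{\mathcal J_1}\|_2\|v_{\mathcal J_2}\|_2$. Here $\mathcal J_1\subset\mathcal J$ indexes the points in the cube, and $\mathcal J_2\subset\mathcal J$ those within $3a$ of its centre. Each point is within $3a$ of at most $C$ centres, so Cauchy–Schwarz gives (6).

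Choose $L=L(d)$ such that every ball of radius $2r$ is covered by $L$ balls of radius $r/2$. Consider an index set $\mathcal J$ of size $m$. If $m\le2L$, then $v_{\mathcal J}^\top Av_{\mathcal J}\le2LS\|v_{\mathcal J}\|_2^2$, since every entry of $A$ is at most $S$.

Otherwise, take a smallest closed ball containing at least $m/(2L)$ points of $\mathcal J$. Let $c$ be its centre and $r>0$ its radius. By minimality, the concentric ball of radius $2r$ contains at most $m/2$ points. Draw $\rho$ uniformly from $[r,2r]$, and split $\mathcal J$ according to whether $|x_i-c|\le\rho$. Both parts have at most $(1-\frac1{2L})m$ points.

We bound the sum of $A_{ij}v_iv_j$ over inner $i$ and outer $j$.

- Pairs at distance more than $8r$ contribute at most $S\|v_{\mathcal J}\|_2^2$, by the hypothesis with radius $2r$.
- Every other pair has distance in $(a,2a]$ for some $a\in\{4r,2r,r,\dots\}$. Both of its points then lie within $2a$ of the cutting sphere. A given point does so with probability at most $4a/r$. By (6), these pairs contribute at most $CS(4a/r)\|v_{\mathcal J}\|_2^2$ in expectation.

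Summing over $a$, some choice of $\rho$ gives a cross term of at most $CS\|v_{\mathcal J}\|_2^2$. We now recurse on both parts. Each level of the recursion costs at most $CS\|v\|_2^2$, and there are at most $C\log(2N)$ levels. ∎

**Proof of Theorem 1.** The matrix $U=U(F)$ depends continuously on the points, so we may assume that they are distinct. Let $A$ be $|U|+|U|^\top$ with its diagonal removed. By Lemma 3, Lemma 4 applies with $S=C\ell^{d+1/2}$. The diagonal entries of $U$ are $1/\kappa_n\le1$. Hence $\||U|\|\le1+\|A\|\le C\ell^{d+3/2}$. ∎

### A.3 Proof of Theorem 2

Constants now depend only on $\nu$ and $d$. Put $m=\nu+d/2$, $p=d+2$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. For a spectral density $h$, let
$$k_h(x)=\int h(\xi)e^{\mathrm i\xi\cdot x}d\xi,\qquad F_h=I+\lambda^{-1}[k_h(x_i-x_j)]_{i,j\le N}.$$
After a dilation of the points, the Matérn kernel has density $f_0=c_0\int_0^\infty\tau^{m-1}e^{-\tau\langle\xi\rangle^2}d\tau$. For $j\ge1$, let $f_j$ be the same integral restricted to $\tau\le4^{-j}$. Then $k_{f_j}(0)\le C4^{-j\nu}$. Let $\Delta_j$ be the matrix with rows
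$$\big(\eta_n(F_{f_j})-\eta_n(F_{f_{j+1}})\big)\big/\kappa_n(F_{f_{j+1}}).$$
We will show that $\||\Delta_j|\|\le C$ for all $j\ge0$.

**Rescaling.** Fix $j$. Multiply the points by $2^j$ and $\lambda$ by $4^{j\nu}/c_0$. The two matrices are then $F_f$ and $F_g$, where
$$f(\xi)=\int_0^{\tau_*}\tau^{m-1}e^{-\tau(4^{-j}+\xi\cdot\xi)}d\tau,\qquad g(\xi)=\int_0^{1/4}\tau^{m-1}e^{-\tau(4^{-j}+\xi\cdot\xi)}d\tau.$$
Here $\tau_*=\infty$ if $j=0$, and $\tau_*=1$ otherwise. For real $\theta$ with $|\theta|\le1/2$, and for $h\in\{f,g\}$,
$$C^{-1}\langle\xi\rangle^{-2m}\le g(\xi)\le f(\xi)\le C\langle\xi\rangle^{-2m},\tag{7}$$
$$|h(\xi+\mathrm i\theta)-h(\xi)|\le C|\theta|\langle\xi\rangle^{-1}h(\xi),\tag{8}$$
$$|(f-g)(\xi+\mathrm i\theta)|\le C\langle\xi\rangle^{-p/2}g(\xi).\tag{9}$$
To see this, note that at $\xi+\mathrm i\theta$ the exponential has modulus at most $Ce^{-\tau\langle\xi\rangle^2/2}$ on the range of integration. This gives the upper bound in (7). The lower bound comes from the range $\tau\le\langle\xi\rangle^{-2}/4$. Differentiation in $\theta$ adds a factor of at most $2\tau\langle\xi\rangle$, which gives (8). Finally, $f-g$ involves only $\tau\ge1/4$, which gives (9).

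**Tilted forms.** For $v\in\mathbb C^N$, let $\hat v(\xi)=\sum_nv_ne^{-\mathrm i\xi\cdot x_n}$. Put $\langle v,y\rangle_h=y^*F_hv$ and $W_\theta=\operatorname{diag}(e^{\theta\cdot x_n})$. Shifting the contour of integration gives
$$\langle v,y\rangle_{h,\theta}:=\langle W_\theta^{-1}v,W_\theta y\rangle_h=y^*v+\lambda^{-1}\int h(\xi+\mathrm i\theta)\,\hat v(\xi)\overline{\hat y(\xi)}\,d\xi.$$
Since $W_\theta$ preserves supports,
$$\langle W_\theta\eta_n(F_h),y\rangle_{h,\theta}=0\quad\text{whenever $y$ is supported on }\{1,\dots,n-1\}.\tag{10}$$

We work in the Hilbert space $(\mathbb C^N,\langle\cdot,\cdot\rangle_g)$, which has the orthonormal basis $u_n=u_n(F_g)$. We use three operators:

- $\Pi$ is the orthogonal projection onto the span of those $u_n$ with $x_n\in[0,1)^d$.
- $\Phi v=\lambda^{-1/2}\sqrt g\,\hat v$ is a contraction into $L^2(\mathbb R^d)$.
- $D$ is multiplication by $\langle\xi\rangle^{-1}$ on $L^2(\mathbb R^d)$.

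**Lemma 5.** *For a sufficiently small constant $\theta_0>0$ and every $\theta\in\{\pm\theta_0\}^d$,*
$$\|D^{p/2}\Phi W_\theta\Pi\|_{\rm HS}\le C.$$

*Proof.* Let $S=\|D^{p/2}\Phi\Pi\|_{\rm HS}^2$, which is finite. For a unit vector $v$, Hölder's inequality and $\|\Phi\Pi v\|\le1$ give $\|D\Phi\Pi v\|^p\le\|D^{p/2}\Phi\Pi v\|^2$. Summing over the right singular vectors of $D\Phi\Pi$ yields
$$\|D\Phi\Pi\|_{S_p}\le S^{1/p}.$$

Take $\theta\in\{\pm2\theta_0\}^d$, and write $\langle v,y\rangle_{g,\theta}=\langle(I+E)v,y\rangle_g$. By (8), $E=\Phi^*ZD\Phi$ for a multiplication operator $Z$ of norm at most $C\theta_0$. Hence
$$\|E\|\le C\theta_0,\qquad\|E\Pi\|_{S_p}\le CS^{1/p}.$$

Let $\mathcal T$ be the strict triangular truncation, which keeps the entries $\langle Xu_n,u_i\rangle_g$ of an operator $X$ with $i<n$. Macaev's theorem states that $\|\mathcal TX\|_{S_p}\le C_p\|X\|_{S_p}$ for $1<p<\infty$, with $C_p$ independent of $N$ (Gohberg and Krein, 1970, Chapter III).

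Define $Au_n=e^{-\theta\cdot x_n}W_\theta u_n$. The vector $Au_n-u_n$ is supported on $\{1,\dots,n-1\}$, so $\mathcal TA=A-I$. By (10), $\mathcal T((I+E)A)=0$. Since $\Pi$ is diagonal in the basis $(u_n)$, we obtain $(A-I)\Pi=-\mathcal T(EA\Pi)$. Therefore
$$\|(A-I)\Pi\|_{S_p}\le C_p\|E\Pi\|_{S_p}+C_p\|E\|\,\|(A-I)\Pi\|_{S_p}.$$
For small $\theta_0$, the last term can be absorbed on the left. The factors $e^{\theta\cdot x_n}$ are bounded on the unit cube, so $\|W_\theta\Pi\|\le C(1+S^{1/p})$. Summing over $\theta\in\{\pm2\theta_0\}^d$ gives
$$\|W\Pi\|\le C(1+S^{1/p}),\qquad W=\operatorname{diag}(w(x_n)),\quad w(x)=\prod_{l\le d}2\cosh\big(2\theta_0x^{(l)}\big).$$

Now take $\theta=0$ or $\theta\in\{\pm\theta_0\}^d$. The function $e^{\theta\cdot x}/w(x)$ is Schwartz, so it equals $\int\chi(\xi)e^{\mathrm i\xi\cdot x}d\xi$ for a Schwartz function $\chi$. Then $\widehat{W_\theta v}=\chi*\widehat{Wv}$. Consequently $D^{p/2}\Phi W_\theta=Y\Phi W$, where $Y$ has the integral kernel
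$$\langle\xi\rangle^{-p/2}\sqrt{g(\xi)/g(\xi')}\;\chi(\xi-\xi').$$
By (7), $g(\xi)/g(\xi')\le C\langle\xi-\xi'\rangle^{2m}$. As $p>d$, this gives $\|Y\|_{\rm HS}\le C$, and so
$$\|D^{p/2}\Phi W_\theta\Pi\|_{\rm HS}\le C(1+S^{1/p}).$$
At $\theta=0$ this reads $S^{1/2}\le C(1+S^{1/p})$. Since $p>2$, we conclude that $S\le C$. The other values of $\theta$ now give the lemma. ∎

**Lemma 6.** $\||\Delta_j|\|\le C$.

*Proof.* Let $\theta\in\{\pm\theta_0\}^d$ and $y=W_\theta(\eta_n(F_f)-\eta_n(F_g))$. This vector is supported on $\{1,\dots,n-1\}$. Applying (10) to both $f$ and $g$ gives
$$\langle y,y\rangle_{f,\theta}=-\lambda^{-1}\int(f-g)(\xi+\mathrm i\theta)\,\widehat{W_\theta\eta_n(F_g)}(\xi)\,\overline{\hat y(\xi)}\,d\xi.$$
For small $\theta_0$, (8) shows that the left side has real part at least $\frac12\|y\|_f^2$. By (9), the right side has modulus at most $C\|D^{p/2}\Phi W_\theta\eta_n(F_g)\|\,\|y\|_f$. Thus
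$$\|y\|_2\le\|y\|_f\le C\kappa_n(F_g)\,\|D^{p/2}\Phi W_\theta u_n\|.$$
We divide by $\kappa_n(F_g)$, square, and sum over $\theta$ and over those $n$ with $x_n\in[0,1)^d$. Lemma 5 gives
$$\sum_{n:\,x_n\in[0,1)^d}\ \sum_ie^{2\theta_0\|x_i\|_1}(\Delta_j)_{ni}^2\le C.$$
The same argument applies after any translation of the points. Hence, for $q,q'\in\mathbb Z^d$, the block of $|\Delta_j|$ with rows in $q+[0,1)^d$ and columns in $q'+[0,1)^d$ has norm at most $Ce^{-\theta_0\|q-q'\|_1}$. These bounds are summable in $q-q'$, and Schur's test completes the proof. ∎

**Proof of Theorem 2.** Let $J\ge1$ be the least integer with $4^{-J\nu}N/\lambda\le1$, so that $J\le C\log(2+N/\lambda)$. By Lemma 1, $\kappa_n(F_{f_0})\ge\kappa_n(F_{f_j})$ for all $j$. Telescoping the vectors $\eta_n$ therefore gives the entrywise inequality
$$|U(F_{f_0})|\le|U(F_{f_J})|+\sum_{j<J}|\Delta_j|.$$
We have $\log\det F_{f_J}\le Nk_{f_J}(0)/\lambda\le C$, so the first term has bounded norm by (5). Lemma 6 bounds the norm of the sum by $CJ$. ∎

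### A.4 Proof of Theorem 3

Both sequences make $2n$ passes through $M$ sites with Gram matrix $K$, so that $N=2nM$. Consider a visit to site $j$ during pass $q+1$, where $n\le q<2n$. The diagonal matrix $D$ of earlier visit counts satisfies $qI\preceq D\preceq(q+1)I$. The weights, summed by site, are
$$(K+D^{-1})^{-1}Ke_j=e_j-(I+DK)^{-1}e_j.$$
Conjugating by $D^{1/2}$ shows that $\|(I+DK)^{-1}\|\le2$. Since $\|K(I+qK)^{-1}\|\le1/q$, the resolvent identity gives $\|(I+DK)^{-1}-(I+qK)^{-1}\|\le2/n$. The total variation at this visit is therefore at least
$$\|\eta\|_1-1-2\sqrt M/n,\qquad\eta:=(I+qK)^{-1}e_j.\tag{11}$$

**Part (a).** Let $L$ be a large integer and $n=\lceil e^L\rceil$. The sites are the points of $L^{-1}\mathbb Z^d$ in $[-2L^2,2L^2]^d$. Then $M$ is polynomial in $L$, and $\log N\sim L$. At least a fraction $2^{-d}$ of the sites lie in $[-L^2,L^2]^d$. By (11), it suffices to prove $\|\eta\|_1\ge c_dL^{(d-1)/2}$ for each such site $j$ and each $q$.

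Move site $j$ to the origin, and extend $\eta$ by zero to the lattice. Lemma 2, with regularizer $1/q$, gives $|\eta(y)|\le2e^{-|y|/\sqrt{2L}}$. With $k(y)=e^{-|y|^2}$, the lattice function $\eta+q\,k*\eta-e_j$ vanishes at the sites. Every other lattice point is at distance at least $L^2$ from the origin. The decay of $\eta$ and $k$ therefore bounds the $\ell_1$ norm of this function by $qL^{O(1)}e^{-cL^{3/2}}=o(1)$.

Taking Fourier series and applying Poisson summation, we obtain, uniformly in $\xi$,
$$\hat\eta(\xi)\Big(1+q\pi^{d/2}L^d\sum_{z\in\mathbb Z^d}e^{-|\xi+2\pi Lz|^2/4}\Big)=1+o(1).$$
Define $\rho_0$ by $e^{\rho_0^2/4}=q\pi^{d/2}L^d$, so that $\rho_0\sim2\sqrt L$. For $|\xi|\le2\rho_0$, the terms with $z\ne0$ are negligible, and
$$\hat\eta(\xi)=\big(1+e^{(\rho_0^2-|\xi|^2)/4}\big)^{-1}+o(1).$$

Let $a(\rho)$ be the average of $\hat\eta$ over the sphere of radius $\rho$. Fix $b>0$ and put $h=2b/\rho_0$. As $L\to\infty$, the $d$-th forward difference of $a$ at $\rho_0$ with step $h$ tends to
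$$\sum_{l=0}^d(-1)^{d-l}\binom dl\big(1+e^{-lb}\big)^{-1}.$$
This expression tends to $\pm1/2$ as $b\to\infty$. We can thus fix $b=b(d)$ so that the difference has modulus at least $1/4$ for large $L$.

On the other hand, $a(\rho)=\sum_y\eta(y)\,\jmath(\rho|y|)$, where $\jmath(t)$ is the average of $e^{\mathrm it\omega_1}$ over unit vectors $\omega$. Both $\jmath$ and its $d$-th derivative are Fourier transforms of smooth densities on the sphere, so they are $O(t^{-(d-1)/2})$ (E. Stein, 1993, Chapter VIII). For $r>0$, the same forward difference of $\rho\mapsto\jmath(\rho r)$ therefore has modulus at most
$$C(\rho_0r)^{-(d-1)/2}\min\{1,(hr)^d\}\le C(h/\rho_0)^{(d-1)/2}\le C\rho_0^{-(d-1)}.$$
For $r=0$ it vanishes. Hence $\|\eta\|_1\ge c\rho_0^{d-1}$, as required.

**Part (b).** Let $M\equiv1\pmod4$ be prime, let $n=M$, and use the sites $j/M$ for $j=1,\dots,M$. Define
$$k_\phi(x,x')=M^{-1}\sum_r\cos\big(2\pi r(x-x')\big),$$
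where $r$ ranges over the quadratic residues in $\{1,\dots,M-1\}$. This set is closed under negation modulo $M$, so $K$ is an orthogonal projection. By the quadratic Gauss sum, its off-diagonal entries are $(-1\pm\sqrt M)/(2M)$. Thus $\eta=e_j-\frac q{q+1}Ke_j$ has $\|\eta\|_1\ge c\sqrt M$. Since $N=2M^2$, the claim follows from (11). ∎

## Appendix B. Regret analysis

Let $\epsilon_n=\psi(s_n')-\vartheta^{x_n}$ and $X_n=\sum_{i\le n}\epsilon_i\otimes\phi(x_i)$. The following bound is of a standard type. It uses the recursion of Dani et al. (2008) and Chowdhury and Oliveira (2022), and we include it for completeness.

**Lemma 7 (Concentration).** *With probability at least $1-\delta/2$, for all $n$,*
$$z_n:=\|X_nM_n^{-1/2}\|_{\rm HS}^2\le B_\psi^2\big(4\log\det(I+\lambda^{-1}K_n)+2\log(2/\delta)\big).$$

*Proof.* Put $w_n=\lambda^{-1}\sigma_{n-1}^2(x_n)$ and $m_n=X_{n-1}M_{n-1}^{-1}\phi(x_n)$. The Sherman–Morrison formula gives
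$$z_n-z_{n-1}=\frac{2\langle m_n,\epsilon_n\rangle-\|m_n\|^2}{1+w_n}+\frac{w_n\|\epsilon_n\|^2}{1+w_n}.$$
The last term is at most $4B_\psi^2\log(1+w_n)$, and these logarithms sum to the log-determinant.

Call the first term $y_n$. Given the past and $x_n$, the variable $\langle m_n,\epsilon_n\rangle$ is centred and lies in an interval of length $2B_\psi\|m_n\|$. By Hoeffding's lemma, $\exp\big(\sum_{i\le n}y_i/(2B_\psi^2)\big)$ is a supermartingale. Ville's inequality completes the proof. ∎

**Lemma 8 (Error in the backups).** *On the event of Lemma 7, every value estimate $V$ satisfies, for all $t$ and $x$,*
$$\Big|\sum_{i\le n_t}\alpha_{n_t}(x)_i\,V(s_i')-PV(x)\Big|\le\Gamma_t(x).$$

*Proof.* Take $\tilde V$ from Assumption 1, and put $g=\Theta^*\tilde V$. Then $\|g\|_{\mathcal H_\phi}\le B_PB_V$ and $\|PV-g\|_\infty\le\zeta$. Also,
$$V(s_i')=g(x_i)+\langle\tilde V,\epsilon_i\rangle+r_i,\qquad|r_i|\le\zeta.$$
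Write $n=n_t$. By (1), the first terms estimate $g(x)$ within $B_PB_V\sigma_n(x)$. The noise contributes
$$|\langle\tilde V,X_nM_n^{-1}\phi(x)\rangle|\le B_V\sqrt{z_n}\,\lambda^{-1/2}\sigma_n(x).$$
The residuals contribute at most $\zeta\|\alpha_n(x)\|_1$. Adding these bounds to $|g(x)-PV(x)|\le\zeta$ gives the claim. ∎

Let $F=I+\lambda^{-1}K_N$. Following the doubling device of Abbasi-Yadkori et al. (2011), call step $n$ of episode $t$ *regular* if $\det F_{[n]}\le2\det F_{[n_t]}$. The regular steps form an initial segment $\mathcal J_t$ of the episode. Whether step $n$ is regular is known before $s_n'$ is drawn.

**Lemma 9 (Sums over regular steps).** *At most $3\gamma_N$ episodes contain a step that is not regular. Moreover,*
$$\sum_t\sum_{n\in\mathcal J_t}\lambda^{-1}\sigma_{n_t}^2(x_n)\le4\gamma_N,\qquad\sum_t\sum_{n\in\mathcal J_t}\big(1+\|\alpha_{n_t}(x_n)\|_1\big)^2\le4N\Lambda_N^2.$$

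*Proof.* Each episode with an irregular step more than doubles the determinant, and $\log\det F\le2\gamma_N$. This proves the first claim.

For $n\in\mathcal J_t$, let $\tilde\eta_n=e_n-(\alpha_{n_t}(x_n),0,\dots,0)$. This vector is supported on $\{1,\dots,n\}$ and is $F$-orthogonal to $e_1,\dots,e_{n_t}$. Hence
$$\tilde\eta_n=\sum_{i\in\mathcal J_t,\ i\le n}L_{ni}\,u_i(F),\qquad L_{nn}=\kappa_n(F)\ge1,$$
for a triangular matrix $L$ indexed by $\mathcal J_t$.

The $F$-Gram matrix $\Sigma=LL^\top$ of these vectors is a Schur complement in a leading block of $F$. It satisfies $\Sigma\succeq I$, $\Sigma_{nn}=1+\lambda^{-1}\sigma_{n_t}^2(x_n)$ and $\det\Sigma=\prod_{n\in\mathcal J_t}\kappa_n^2\le2$. Therefore
$$\operatorname{tr}(\Sigma-I)\le\det\Sigma-1\le\min\{1,\,2\log\det\Sigma\}.$$
Summing over $t$ bounds the variances.

Since $L_{nn}\ge1$, we also have $\|L-I\|_{\rm HS}^2\le\operatorname{tr}(\Sigma-I)\le1$, so that $\||L|\|\le2$. The triangle inequality then gives
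$$\sum_{n\in\mathcal J_t}\|\tilde\eta_n\|_1^2\le4\sum_{n\in\mathcal J_t}\|u_n(F)\|_1^2.$$
Summing over $t$ and applying (4) completes the proof. ∎

### B.1 Proof of Theorem 4

On the event of Lemma 7, Lemma 8 gives
$$R+PV_{h+1}^t\le Q_h^t\le R+PV_{h+1}^t+2\Gamma_t.$$
Backward induction on $h$ yields $V_h^\star\le V_h^t\le\max_aQ_h^t(\cdot,a)$.

Put $g_h^t=V_h^t-V_h^{\pi^t}$. If step $n$ is the $h$-th step of episode $t$, taken from state $s_h^t$, then
$$g_h^t(s_h^t)\le2\Gamma_t(x_n)+g_{h+1}^t(s_n')+\xi_n,\qquad\xi_n:=Pg_{h+1}^t(x_n)-g_{h+1}^t(s_n').$$
We iterate this inequality over the regular steps, and use $g_h^t\le H$ at the first irregular step, if there is one. By optimism and Lemma 9,
$$\mathcal R(N)\le\sum_tg_1^t(s_1^t)\le3H\gamma_N+\sum_t\sum_{n\in\mathcal J_t}\big(2\Gamma_t(x_n)+\xi_n\big).$$
Since $\beta_t\le\beta$, Lemma 9 and Cauchy–Schwarz bound the sum of the terms $2\Gamma_t(x_n)$ by $4B_V\beta\sqrt{N\gamma_N}+4\zeta N\Lambda_N$.

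The variables $\xi_n\mathbf 1\{n\text{ is regular}\}$ are martingale differences with conditional range at most $2H$. By the Azuma–Hoeffding inequality, their sum is at most $H\sqrt{2N\log(2/\delta)}$ with probability at least $1-\delta/2$. A union bound completes the proof. ∎

### B.2 Proof of Theorem 5

Given $x_1,\dots,x_n$, write $w_n(x)=\lambda^{-1}\sigma_n^2(x)$, and choose $x_{n+1}$ to maximize
$$\Psi_n(x)=\frac1{1+w_n(x)}\left[\frac{(1+\|\alpha_n(x)\|_1)^2}{\Lambda^2}+\frac{Nw_n(x)}{2\gamma}\right].$$
By (4) and the inequality $w/(1+w)\le\log(1+w)$, we have $\sum_{n=0}^{N-1}\Psi_n(x_{n+1})\le2N$. Keep the first $n$ points, where $n<N$ minimizes $\Psi_n(x_{n+1})$. Then $\Psi_n(x)\le2$ for every $x$.

The second term in $\Psi_n$ gives $w_n/(1+w_n)\le4\gamma/N\le1/2$, so that $w_n\le1$ and $w_n\le8\gamma/N$. The first term then gives $(1+\|\alpha_n(x)\|_1)^2\le4\Lambda^2$. ∎
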